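\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\Cb}{\overline{\mathbb{C}}_+}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Bilateral Boundary Control of a Cascaded Diffusion-ODE System\\ Coupled at an Unknown Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a heat equation with diffusivity $\varepsilon$, actuated at both ends, whose value at one point drives a linear ODE. The backstepping design of Chen, Vazquez and Krstic uses the location of that point, the full state, and both actuators. We remove these three requirements at once. For any stabilizable and detectable ODE, we construct two finite-dimensional linear periodic controllers that read only the ODE output and share only a clock. They give exponential stability in $L^2\times\R^n$ at any rate below the optimal one for this measurement. The estimate is uniform in the coupling point and in the actuator gains, provided one actuator keeps a prescribed minimum authority over the coupling point. We then show that linear time-invariant feedback cannot do this in general. If the ODE has a real eigenvalue $a>0$, no such feedback stabilizes all coupling points in a closed interval of half-length $\ell$ with $\ell\sqrt{a/\varepsilon}\ge\kappa$, where $\kappa\approx4.7326$ is given by an elliptic integral. The constant is exact when the ODE state is measured and $a$ is simple and is the only eigenvalue in the closed right half-plane.
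\end{abstract}

\section{Preliminaries}
\subsection{Introduction}
A process that is heated through a conducting medium receives its control input only after that input has diffused. The resulting cascade of a heat equation and an ODE was stabilized by backstepping in \citet{krstic}, with the ODE attached at the uncontrolled end. Coupling at an interior point was treated with one actuator by \citet{zhou}. Bilateral backstepping, in which both ends are actuated, was developed by \citet{vazquez}.

Our starting point is the main theorem of \citet{chen}. For a stabilizable ODE attached at a known interior point $y_0$, it provides a bilateral full-state feedback under which the cascade is exponentially stable in $L^2\times\R^n$. The domain is folded about $y_0$, so the gains depend on $y_0$. The authors close with two questions. One is whether the two controllers can be designed separately, so that stability survives the failure of either. The other concerns the case in which only the ODE is measured.

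For a known interconnection, the most general result we know is that of \citet{natarajan}. It characterizes the stabilizability of an ODE driven by an exponentially stable regular linear system, gives state and output feedback laws, and proves robustness to small rescalings of the PDE generator. The design solves a Sylvester equation that contains the coupling operator. Further results on cascades include the forwarding design of \citet{marx}, the analysis of \citet{davron}, and the adaptive design of \citet{jiang}. To our knowledge, the case in which the coupling point may lie anywhere in the domain, unknown to the controller, has not been treated.

Related questions are well studied for finite-dimensional plants. Pairs of controllers that tolerate the loss of one member go back at least to \citet{vidyasagar}. Periodic compensation can overcome robustness limits of linear time-invariant (LTI) control \citep{kpt}, and \citet{miller} stabilizes compact sets of plants with a linear periodic controller that first probes the plant and then acts on it. The closest analogue of an unknown coupling point is an unknown input delay. Periodic controllers can tolerate any bounded range of delays \citep{millerdavison}. By contrast, \citet{middleton} proved that a real unstable pole $a$ limits the delay margin of LTI controllers for a single-input single-output plant to $2/a$; see \citet{qi} for lower bounds.

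This paper proves two results.
\begin{itemize}
\item Theorem~\ref{thm:main} gives the stability estimate of \citet{chen} without knowledge of $y_0$, from any detectable output of the ODE, and under the loss of either actuator, provided the other keeps a prescribed authority over the coupling point. When the whole ODE state is measured, the hypothesis on the ODE is the same as theirs. The controllers are linear and finite-dimensional, but dynamic and periodic.
\item Theorem~\ref{thm:lti} shows that leaving the LTI class is unavoidable in general. For an ODE with a single unstable mode $a>0$, whose other modes are exponentially stable, it determines exactly which intervals of coupling points one LTI controller can stabilize. For example, the whole domain $[-1,1]$ can be covered if and only if $a/\varepsilon<\kappa^2\approx22.397$.
\end{itemize}

The first result combines the probing idea of \citet{miller}, the power series parametrization of the heat equation used by \citet{laroche}, and the iteration of \citet{landweber}. The second builds on an idea of \citet{middleton}, who replace the uncertain element by an analytic function that agrees with some admissible element at each frequency. Here there are two inputs, and the uncertain element $e^{\sqrt{s}\,y}$ moves along a spiral instead of a circle. Their all-pass comparison functions are therefore replaced by a new family of functions on a two-sheeted cover of the half-plane. The form of the cover was suggested by the geodesics of the symmetrized bidisc \citep{agler}, although no result of that theory is used.

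Section~\ref{sec:model} states the model. Section~\ref{sec:design} constructs the periodic controllers and proves closed-loop stability. Section~\ref{sec:lti} establishes the limit of time-invariant feedback, and Section~\ref{sec:conclusion} lists the questions that remain.

\subsection{Notation}
The Euclidean norm and its induced matrix norm are written $|\cdot|$. We write $L^2=L^2(-1,1)$, and $\norm{\cdot}$ is the Hilbert norm on a product of $L^2$ with Euclidean spaces. The open and closed right half-planes are $\Cp$ and $\Cb$, the imaginary unit is $\ii$, and fractional powers take their principal values. A hat denotes the Laplace transform in time. The letter $M$ denotes a positive constant that may change from line to line. It never depends on the coupling point, the actuator gains, or the initial data.

\section{Model and problem formulation}
\label{sec:model}
The plant is
\begin{align}
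\partial_tu(y,t)&=\varepsilon\,\partial_y^2u(y,t),\qquad y\in(-1,1),\label{eq:p1}\\
\dot Z(t)&=AZ(t)+Bu(y_0,t),\qquad Y(t)=CZ(t),\label{eq:p2}\\
u(-1,t)&=\sigma_1\U_1(t),\qquad u(1,t)=\sigma_2\U_2(t).\label{eq:p3}
\end{align}
The diffusivity $\varepsilon>0$ and the real matrices $A\in\R^{n\times n}$, $B\in\R^{n}$ and $C$ are known. The coupling point $y_0\in[-1,1]$ and the actuator gains $\sigma_1,\sigma_2\in[0,1]$ are unknown. A gain $\sigma_i=0$ represents a complete failure. The plant of \citet{chen} has $\sigma_1=\sigma_2=1$.

\begin{assum}\label{as:sd}
The pair $(A,B)$ is stabilizable and the pair $(C,A)$ is detectable.
\end{assum}

Let $\mu_1=\varepsilon\pi^2/4$ and
\[
\mu_*=\min\Big(\{\mu_1\}\cup\{-\re\lambda:\ \lambda\text{ is an uncontrollable or unobservable eigenvalue of }A\}\Big).
\]
Assumption~\ref{as:sd} says that $\mu_*>0$.

We use two standard facts about the heat equation. First, the solution $u^0$ with zero boundary data satisfies
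\begin{equation}\label{eq:free}
\norm{u^0(\cdot,t)}_{L^2}\le e^{-\mu_1t}\norm{u(\cdot,0)}_{L^2},\qquad
\sup_y|u^0(y,t)|\le M(1+t^{-1/4})e^{-\mu_1t}\norm{u(\cdot,0)}_{L^2}.
\end{equation}
Second, $(u-u^0)(y,\cdot)$ is the sum of the convolutions of the two boundary values with nonnegative measures on $[0,\infty)$. For $\re s>-\mu_1$, the Laplace transforms of these measures are
\begin{equation}\label{eq:G}
G_1(s,y)=\frac{\sinh\big((1-y)\sqrt{s/\varepsilon}\big)}{\sinh\big(2\sqrt{s/\varepsilon}\big)},\qquad
G_2(s,y)=\frac{\sinh\big((1+y)\sqrt{s/\varepsilon}\big)}{\sinh\big(2\sqrt{s/\varepsilon}\big)}.
\end{equation}
Solutions are understood in the sense of this representation. The two measures have total mass one together. Also $|G_i(s,y)|\le G_i(\re s,y)$, so $G_i$ is bounded on $\{\re s\ge-\mu\}\times[-1,1]$ for each $\mu<\mu_1$.

Define the \emph{authorities} of the two actuators by
\[
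\delta_1=\sigma_1(1-y_0),\qquad\delta_2=\sigma_2(1+y_0).
\]
If $\delta_1=\delta_2=0$, then by \eqref{eq:G} the controls do not reach the ODE at all. For $\delta\in(0,1]$ we therefore consider
\[
\Theta_\delta=\big\{(y_0,\sigma_1,\sigma_2)\in[-1,1]\times[0,1]^2:\ \max(\delta_1,\delta_2)\ge\delta\big\}.
\]
With two healthy actuators, $\Theta_\delta$ contains every $y_0\in[-1,1]$. With one healthy actuator and one failed, it contains every $y_0$ at distance at least $\delta$ from the failed end. The problem is to stabilize all plants in $\Theta_\delta$ with one feedback law.

\section{Output-feedback design}
\label{sec:design}
Fix $\mu\in(0,\mu_*)$ and $\delta\in(0,1]$. After a real change of coordinates,
\[
Z=\begin{pmatrix}Z_1\\Z_2\end{pmatrix},\qquad A=\begin{pmatrix}A_1&0\\0&A_2\end{pmatrix},\qquad B=\begin{pmatrix}B_1\\B_2\end{pmatrix},
\]
where $A_1\in\R^{n_1\times n_1}$ carries the eigenvalues with real part at least $-\mu$, and $A_2$ carries the others. The pair $(A_1,B_1)$ is controllable because $\mu<\mu_*$. Choose $\mu'\in(\mu,\mu_1)$ with $|e^{A_2t}|\le Me^{-\mu't}$ for $t\ge0$. If $n_1=0$, zero control already gives the rate $\mu$ by \eqref{eq:free}, so we assume $n_1\ge1$.

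Define
\[
S(x)=\sum_{k\ge0}\frac{x^{2k+1}}{\varepsilon^k(2k+1)!}\,A_1^k .
\]
The matrix $S(x)/x$ is continuous on $[0,2]$ and equals $I$ at $x=0$. Its eigenvalues are the numbers $\sinh(x\sqrt{\lambda/\varepsilon})/(x\sqrt{\lambda/\varepsilon})$, with $\lambda$ an eigenvalue of $A_1$. Such a number vanishes only if $\lambda=-\varepsilon k^2\pi^2/x^2\le-\mu_1$ for some $k\ge1$, which is excluded. By compactness there are $c_1,c_2>0$ such that
\begin{equation}\label{eq:S}
c_1x|v|\le|S(x)^Tv|\le c_2x|v|,\qquad x\in[0,2],\ v\in\R^{n_1}.
\end{equation}
The unknown parameters will enter only through the matrices
\[
g_1=\sigma_1S(1-y_0),\qquad g_2=\sigma_2S(1+y_0).
\]
Every real square matrix is similar to its transpose, so there is a real invertible $Q$ with $QA_1Q^{-1}=A_1^T$. Since $g_i$ is a power series in $A_1$,
\begin{equation}\label{eq:Q}
Qg_iQ^{-1}=g_i^T\qquad\text{for all values of }y_0,\sigma_1,\sigma_2 .
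\end{equation}
The step size and the period are
\begin{equation}\label{eq:T}
\gamma=\frac1{4c_2^2},\qquad T=\frac{\gamma c_1^2\delta^2}{|A_1|+\mu'} .
\end{equation}
Divide the period into the windows $\mathcal I_j=(jT/8,(j+1)T/8)$, $j=0,\dots,7$. Let $b_j\ge0$ be a nonzero function of Gevrey order $3/2$ with compact support in $\mathcal I_j$. On $[0,T]$ we use the variable
\[
X(t)=e^{-A_1t}Z_1(t),\qquad \dot X(t)=e^{-A_1t}B_1u(y_0,t).
\]

\subsection{First component: the pulses $P_j$}
\begin{lem}\label{lem:pulse}
For each $j$ there is a smooth row vector $P_j(t)$, compactly supported in $\mathcal I_j$ and independent of $(y_0,\sigma_1,\sigma_2)$, with the following property. Let $i\in\{1,2\}$ and $v\in\R^{n_1}$. The contribution of the input $\U_i=P_jv$ to $u$ vanishes for $t\notin\mathcal I_j$, and its contribution to the increment of $X$ across $\mathcal I_j$ is $g_iv$.
\end{lem}
\begin{proof}
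The matrix $\mathcal W_j=\int b_j(t)e^{-A_1t}B_1B_1^Te^{-A_1^Tt}\,dt$ is invertible by controllability. Put $\varphi_j(t)=b_j(t)B_1^Te^{-A_1^Tt}\mathcal W_j^{-1}$. Integration by parts gives
\begin{equation}\label{eq:mom}
\int e^{-A_1t}B_1\varphi_j^{(k)}(t)\,dt=A_1^k,\qquad k\ge0 .
\end{equation}
Since $|\varphi_j^{(k)}|\le M^{k+1}(k!)^{3/2}$, the series
\[
\Psi_j(x,t)=\sum_{k\ge0}\frac{x^{2k+1}}{\varepsilon^k(2k+1)!}\,\varphi_j^{(k)}(t)
\]
converges uniformly on $[0,2]\times\R$, together with all its derivatives. It solves $\partial_t\Psi_j=\varepsilon\partial_x^2\Psi_j$, vanishes at $x=0$, and vanishes for $t$ outside the support of $b_j$.

Set $P_j(t)=\Psi_j(2,t)$. The response to $\U_1=P_jv$ is $\sigma_1\Psi_j(1-y,t)v$, and the response to $\U_2=P_jv$ is $\sigma_2\Psi_j(1+y,t)v$. By \eqref{eq:mom}, $\int e^{-A_1t}B_1\Psi_j(x,t)\,dt=S(x)$, which gives the stated increment.
\end{proof}

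\subsection{Second component: the filters $H_j$}
\begin{lem}\label{lem:filter}
For each $j$ there is a smooth matrix $H_j(t)$, compactly supported in $\mathcal I_j$ and independent of $(y_0,\sigma_1,\sigma_2)$, with the following property. If $u(y_0,\cdot)=0$ on $\mathcal I_j$, then $\int H_j(t)Y(t)\,dt$ equals the constant value of $X$ on $\mathcal I_j$.
\end{lem}
\begin{proof}
Let $\mathcal O_j=\int b_j(t)e^{A^Tt}C^TCe^{At}\,dt$, with pseudoinverse $\mathcal O_j^+$. Its kernel is the unobservable subspace. This subspace is $A$-invariant, and the eigenvalues of $A$ on it have real part at most $-\mu_*<-\mu$. It is therefore contained in $\{Z_1=0\}$, and so $(I\ \ 0)\,\mathcal O_j^+\mathcal O_j=(I\ \ 0)$.

Take $H_j(t)=b_j(t)(I\ \ 0)\,\mathcal O_j^+e^{A^Tt}C^T$. Under the hypothesis, $Z(t)=e^{At}\bar Z$ on $\mathcal I_j$ for a constant $\bar Z$. Hence $\int H_jY\,dt=(I\ \ 0)\bar Z=X$.
\end{proof}

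\subsection{Stability of the period map}
Extend $P_j$ and $H_j$ with period $T$. Controller $i\in\{1,2\}$ has two states $\xi_i,\zeta_i\in\R^{n_1}$, which are reset to zero at the times $kT$, $k\in\mathbb Z$. With $j=4(i-1)$, it is given between resets by
\begin{align}
\dot\xi_i&=H_j(t)Y,\qquad\dot\zeta_i=H_{j+2}(t)Y,\label{eq:c1}\\
\U_i&=P_{j+1}(t)\,Q^{-1}\xi_i-P_{j+3}(t)\big[Q^{-1}\xi_i+\gamma Q(\zeta_i-\xi_i)\big].\label{eq:c2}
\end{align}
In its own half of the period, each controller measures, probes, measures again, and corrects. Neither uses the state or the output of the other. We write $\Xi=(\xi_1,\zeta_1,\xi_2,\zeta_2)$.

\begin{lem}\label{lem:period}
Let $(y_0,\sigma_1,\sigma_2)\in\Theta_\delta$, $u(\cdot,0)=0$ and $\Xi(0)=0$. Then $Z_1(T)=\mathcal MZ_1(0)$, where
\[
\mathcal M=e^{A_1T}(I-\gamma g_2g_2^T)(I-\gamma g_1g_1^T),\qquad|\mathcal M|\le e^{-\mu'T}.
\]
If also $Z_1(0)=0$, both controls vanish on $[0,T]$.
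\end{lem}
\begin{proof}
The controller states are constant on the odd windows. The controls are therefore pulses as in Lemma~\ref{lem:pulse}, and $u=0$ on the even windows. Let $X_0=X(0)$.

By Lemma~\ref{lem:filter}, $\xi_1=X_0$ after $\mathcal I_0$. The probe on $\mathcal I_1$ moves $X$ to $X_0+g_1Q^{-1}X_0$, and this value is stored in $\zeta_1$ during $\mathcal I_2$. By \eqref{eq:Q}, $Q(\zeta_1-\xi_1)=g_1^TX_0$. After $\mathcal I_3$ we thus have
\[
X=X_0+g_1Q^{-1}X_0-g_1\big[Q^{-1}X_0+\gamma g_1^TX_0\big]=(I-\gamma g_1g_1^T)X_0 .
\]
The same computation on $\mathcal I_4,\dots,\mathcal I_7$ gives the formula for $\mathcal M$. All pulse amplitudes are linear in $X_0$, which proves the last claim.

By \eqref{eq:S} and $\delta_i\le2$, the symmetric matrix $I-\gamma g_ig_i^T$ has its spectrum in $[0,1-\gamma c_1^2\delta_i^2]$. Both factors thus have norm at most $1$, and one has norm at most $1-\gamma c_1^2\delta^2$. By \eqref{eq:T}, $|\mathcal M|\le\exp(|A_1|T-\gamma c_1^2\delta^2)=e^{-\mu'T}$.
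\end{proof}

\subsection{Main result: closed-loop stability}
\begin{thm}\label{thm:main}
Let Assumption~\ref{as:sd} hold, and let $\mu\in(0,\mu_*)$ and $\delta\in(0,1]$. There is $\Pi\ge1$ such that, for every $(y_0,\sigma_1,\sigma_2)\in\Theta_\delta$, every $t_0$ and every initial state, the closed loop \eqref{eq:p1}--\eqref{eq:p3}, \eqref{eq:c1}--\eqref{eq:c2} has a unique solution, and
\begin{equation}\label{eq:est}
\norm{(u(\cdot,t),Z(t),\Xi(t))}\le\Pi e^{-\mu(t-t_0)}\norm{(u(\cdot,t_0),Z(t_0),\Xi(t_0))},\qquad t\ge t_0 .
\end{equation}
If the parameters are piecewise constant in $\Theta_\delta$ and jump at $N$ unknown times in $(t_0,t)$, then \eqref{eq:est} holds with $\Pi^{N+1}$ in place of $\Pi$.

No linear controller that measures only $Y$ achieves \eqref{eq:est} on $\Theta_\delta$ with a rate $\mu>\mu_*$.
\end{thm}
\begin{proof}
Between resets, the representation of $u$ in Section~\ref{sec:model} turns the closed loop into a linear Volterra equation for $(Z,\Xi)$ with a bounded kernel. It has a unique solution. Moreover $|\U|\le M|\Xi|$ and $|(u-u^0)(y,t)|\le\sup_{[t_0,t]}|\U|$, and resets do not increase $|\Xi|$. Using \eqref{eq:free} and Gronwall's inequality for the running maximum of $|(Z,\Xi)|$, we obtain
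\begin{equation}\label{eq:short}
\norm{(u,Z,\Xi)(t)}\le M\norm{(u,Z,\Xi)(t_0)},\qquad t_0\le t\le t_0+T .
\end{equation}

At the times $kT$ we have $\Xi=0$. Consider the map of $(u,Z_1,Z_2)$ over one full period. For any initial data the controls consist of complete pulses, so they leave no trace in $u(\cdot,T)$. Together with Lemma~\ref{lem:period}, this shows that the map has the form
\[
\begin{pmatrix}\mathcal S&0&0\\ *&\mathcal M&0\\ *&*&e^{A_2T}\end{pmatrix},
\]
where $\mathcal S$ is the Dirichlet heat semigroup at time $T$. The starred blocks are bounded uniformly on $\Theta_\delta$ by \eqref{eq:short}. The $k$th power of each diagonal block has norm at most $Me^{-\mu'kT}$.

Each block of the $k$th power of the whole map is a sum of at most $(1+k)^2$ products, each containing at most two starred factors. This power therefore has norm at most $M(1+k)^2e^{-\mu'kT}\le Me^{-\mu kT}$. Applying \eqref{eq:short} to the incomplete periods at both ends of $[t_0,t]$ gives \eqref{eq:est}. For jumping parameters, apply \eqref{eq:est} between consecutive jumps.

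For the last assertion, take $y_0=\sigma_1=\sigma_2=1$ and a controller at rest. The data $u(y,0)=\cos(\pi y/2)$, $Z(0)=0$ produce $Y=0$, and $u$ decays exactly at the rate $\mu_1$. An unobservable mode of $A$ also produces $Y=0$, and an uncontrollable mode is unaffected by any input. Hence $\mu\le\mu_*$.
\end{proof}

\section{The limit of time-invariant feedback}
\label{sec:lti}
In this section $\sigma_1=\sigma_2=1$, the pair $(A,B)$ is stabilizable, and $A$ has a real eigenvalue $a>0$. Let $\psi$ be a real vector with $\psi^TA=a\psi^T$. Stabilizability allows us to choose it with $\psi^TB=1$. The coupling point is known only to lie in a closed interval $J\subset[-1,1]$ of half-length $\ell>0$. By rescaling time, we take $\varepsilon=1$ in all lemmas and proofs.

\begin{defn}\label{def:lti}
An \emph{LTI controller} is a real linear feedback law, the same for every $y_0$, with the following property. There is a matrix function $\mathcal K$, independent of $y_0$, such that $\hat\U(s)=\mathcal K(s)\hat Z(s)$ for large real $s$ whenever the PDE and the controller start from rest. The controller \emph{stabilizes $y_0$} if the closed-loop solution with $Z(0)=B$, and with the PDE and the controller initially at rest, has $Z,\U\in L^1(0,\infty)$.
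\end{defn}

The definition allows feedback from the whole profile $u$. Indeed, suppose that $\hat\U=\mathcal F(s)\hat u+\mathcal F_0(s)\hat Z$, with $\mathcal F(s):L^2\to\mathbb C^2$ uniformly bounded for large $s$. Since $\hat u=G_1\hat\U_1+G_2\hat\U_2$ and $\norm{G_i(s,\cdot)}_{L^2}\to0$ as $s\to\infty$, we can eliminate $\hat u$. This covers the feedback of \citet{chen} for any fixed folding point, and dynamic controllers of any order with proper transfer functions. For these controllers, the requirement in Definition~\ref{def:lti} follows from exponential stability of the state and the input.

The threshold is defined by
\begin{equation}\label{eq:kappa}
E(x)=\int_0^x\frac{2v^2\,dv}{\sqrt{1-v^4}},\qquad E(x_*)=\frac{E(1)}2,\qquad L_0=\frac{2\pi}{E(1)},\qquad\kappa=L_0x_* .
\end{equation}
Numerically, $x_*\approx0.90246$, $L_0\approx5.2441$ and $\kappa\approx4.7326$. The proofs do not use these values. They use only the identity
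\begin{equation}\label{eq:Ecos}
\int_\theta^{\pi/2}\sqrt{\cos\vartheta}\,d\vartheta=E\big(\sqrt{\cos\theta}\big),\qquad0\le\theta\le\pi/2,
\end{equation}
and the fact that $E(x)/x^3$ is increasing. These give $L_0>4$ and $x_*\ge2^{-1/3}$. We put $\theta_*=\arccos(x_*^2)$, which is the median of the measure $\sqrt{\cos\theta}\,d\theta$ on $[0,\pi/2]$.

\subsection{Characteristic function $\chi$}
Here and in the next subsection we translate the space variable so that $J=[-\ell,\ell]$.

\begin{lem}\label{lem:chi}
Suppose that an LTI controller stabilizes every $y_0\in J$. Then there is a continuous function $\chi$ on $\Cb\times\mathbb C$ of the form
\begin{equation}\label{eq:chi}
\chi(s,y)=d(s)+n_+(s)e^{\sqrt s\,y}+n_-(s)e^{-\sqrt s\,y}\qquad(s\ne0),
\end{equation}
where $d,n_\pm$ are analytic in $\Cp$, continuous on $\Cb\setminus\{0\}$ and real on $(0,\infty)$, such that:
\begin{enumerate}
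\item[(a)] $\chi\ne0$ on $\Cb\times J$;
\item[(b)] $d(s)\to1$ and $n_\pm(s)e^{\ell\sqrt s}\to0$ as $|s|\to\infty$ in $\Cb$;
\item[(c)] $d(a)=0$.
\end{enumerate}
\end{lem}
\begin{proof}
For $y_0\in J$, take the solution in Definition~\ref{def:lti}. Let $V_{y_0}(s,y)=G_1\hat\U_1+G_2\hat\U_2$ be the transform of $u(y,\cdot)$, and put $d_{y_0}(s)=1+V_{y_0}(s,y_0)$. The function $V_{y_0}$ is analytic in $s\in\Cp$ and extends continuously to $\Cb\times\mathbb C$. By the Riemann--Lebesgue lemma it tends to zero as $|s|\to\infty$, uniformly for $y\in J$. The ODE gives
\begin{equation}\label{eq:Zhat}
(sI-A)\hat Z(s)=B\,d_{y_0}(s),\qquad s\in\Cp .
\end{equation}

Define $d=d_0$ and $\chi(s,y)=d_0(s)-V_0(s,y)$. This has the form \eqref{eq:chi}. Solving for $n_\pm$ in terms of $V_0(s,\ell)$ and $V_0(s,-\ell)$ gives (b). Multiplying \eqref{eq:Zhat} by $\psi^T$ at $s=a$ gives (c).

For large real $s$, let $\Lambda(s,y)=\big(G_1(s,y)\ \ G_2(s,y)\big)\mathcal K(s)(sI-A)^{-1}B$, which does not depend on $y_0$. Then $V_{y_0}(s,y)=\Lambda(s,y)d_{y_0}(s)$, and hence $d_{y_0}(s)\big(1-\Lambda(s,y_0)\big)=1$. For $y\in J$ it follows that
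\[
\chi(s,y)\big(d_y(s)-V_y(s,0)\big)=d_0(s)\big(1-\Lambda(s,y)\big)\,d_y(s)\big(1-\Lambda(s,0)\big)=1 .
\]
By analyticity and continuity, the left side equals $1$ on all of $\Cb$. This proves (a).
\end{proof}

\subsection{Comparison functions $w_q$}
Let $\mathbb H=\Cb\setminus\{0\}$ and
\[
z=z(p)=\sqrt{\tfrac12(p+1/p)},\qquad p\in\mathbb H .
\]
The map $p\mapsto z^2$ sends $\mathbb H$ onto $\Cb$ and $\Cp$ onto $\Cp$. Its fibers are the pairs $\{p,1/p\}$, and it vanishes only at $\pm\ii$. For $q\in[0,1]$ put
\[
\nu=\sqrt{2q(1+q^2)}\le1+q^2,\qquad\Delta(\theta)=(1-q^2)^2+4q^2\sin^2\theta .
\]
For $q<1$, define $L=L(q)$ by
\begin{equation}\label{eq:L}
\int_0^{\pi/2}\rho_q(\theta)\sqrt{\cos\theta}\,d\theta=\pi,\qquad\rho_q(\theta)=\frac L2+\frac{\nu(1-q^2)}{\Delta(\theta)} .
\end{equation}
The second term of $\rho_q$ has integral $\frac\pi2\,\nu/(1+q^2)\le\frac\pi2$ over $[0,\pi/2]$. As $q\to1$, this integral tends to $\pi/2$ and concentrates at $\theta=0$. Thus $L$ extends continuously to $[0,1]$, with
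\[
L(0)=L_0,\qquad L(1)=L_0/2,\qquad L(q)\ge L_0/2>2 .
\]
Define
\begin{equation}\label{eq:w}
w_q(p)=\exp\int_\ii^p\Omega,\qquad\Omega=\left(\frac{Lz}{2p}+\frac{\nu}{z\,(p^2-q^2)}\right)dp .
\end{equation}
The singularities of $\Omega$ at $\pm\ii$ are integrable. If $q>0$, its only pole in $\Cp$ is $p=q$, with residue $\nu/(2qz(q))=1$. Hence $w_q$ is single-valued, analytic in $\Cp$ and continuous on $\mathbb H$. It has a simple zero at $q$ if $q>0$, and no other zero.

Two further forms of $\Omega$ will be used. Since $dz=(p^2-1)\,dp/(4zp^2)$,
\begin{equation}\label{eq:R}
\Omega=R\,dz,\qquad R(p)=L\,\frac{p^2+1}{p^2-1}+\frac{4\nu p^2}{(p^2-1)(p^2-q^2)} .
\end{equation}
On the arc $p=e^{\ii\theta}$, $0<\theta<\pi/2$, we have $z=\sqrt{\cos\theta}$ and
\begin{equation}\label{eq:circle}
\Omega=\left(\frac{\nu(1+q^2)\sin\theta}{\Delta(\theta)\sqrt{\cos\theta}}+\ii\,\rho_q(\theta)\sqrt{\cos\theta}\right)d\theta,
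\end{equation}
where $\rho_1=L_0/4$.

\begin{lem}\label{lem:w}
For every $q\in[0,1]$ the following hold.
\begin{enumerate}
\item[(a)] $w_q(\bar p)=\overline{w_q(p)}$, $w_q>0$ on $(0,q)$, and $w_q<0$ on $(q,\infty)$.
\item[(b)] In $\mathbb H$, the function $w_qe^{-Lz}$ has a finite nonzero limit as $p\to\infty$, and $w_qe^{Lz}$ has a finite nonzero limit as $p\to0$. If $q>0$, the second limit is $1$.
\item[(c)] On the imaginary axis without $0$, and in neighborhoods of $\pm\ii$ in $\mathbb H$, one has $w_q=e^{z\eta}$ for a continuous function $\eta$. On the axis, $\eta$ is real and $|\eta|\le L$.
\end{enumerate}
\end{lem}
\begin{proof}
Work in the first quadrant, with the branch $\log w_q=\int_\ii^p\Omega$.

(a) The form $\Omega$ is real on the positive axis. So $\im\log w_q$ is constant on $(q,\infty)$ and, if $q>0$, takes a constant value larger by $\pi$ on $(0,q)$. If $q<1$, its value at $p=1$ is $-\pi$, by \eqref{eq:L} and \eqref{eq:circle}. If $q=1$, its limit along the arc at $p=1$ is $-L_0E(1)/4=-\pi/2$. The arc meets the axis at a right angle, so this limit is the mean of the two constants. In all cases the constants are $0$ on $(0,q)$ and $-\pi$ on $(q,\infty)$. The symmetry follows by reflection, and it reduces (b) and (c) to the first quadrant.

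(b) By \eqref{eq:R}, $(R-L)\,dz=O(|p|^{-5/2})\,dp$ at infinity, and $(R+L)\,dz=O(|p|^{1/2})\,dp$ at zero. This gives both limits. In particular $h=\log w_q+Lz$ has a limit $h(0)$. For $p=\ii\omega$ with $0<\omega<1$, the function $R$ is real and $z=e^{-\ii\pi/4}|z|$. Thus
\begin{equation}\label{eq:h}
h(\ii\omega)=e^{-\ii\pi/4}\int_0^{|z(\ii\omega)|}(R+L)\,d|z| .
\end{equation}
If $q>0$, then $h$ is real on $(0,q)$. So $h(0)$ belongs to both $\R$ and $e^{-\ii\pi/4}\R$, and $h(0)=0$.

(c) Put $\eta=z^{-1}\log w_q$. Near $\ii$, the function $z^2$ is a local coordinate and $R$ is analytic in it. Hence $\eta=z^{-1}\int_0^zR\,dz$ is continuous there. On the axis, $\eta(\ii\omega)$ is the mean of $R$ with respect to $|z|$ along the segment from $\ii$ to $\ii\omega$. By \eqref{eq:R}, $R(\ii\omega)<L$ and
\[
R(\ii\omega)+L=\frac{2\omega^2}{1+\omega^2}\left(L-\frac{2\nu}{\omega^2+q^2}\right).
\]
So $\eta$ is real and $\eta\le L$. The bracket is nondecreasing in $\omega$, and it is positive at $\omega=1$ because $L>2$. This gives $\eta\ge-L$ if $\omega\ge1$, and for all $\omega$ if $q=0$.

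Now let $q>0$ and let $\omega$ decrease from $1$ to $0$. The integrand in \eqref{eq:h} starts positive and changes sign at most once. Its total integral is zero, because $h(0)=0$. All partial integrals are therefore nonnegative, which again gives $\eta\ge-L$.
\end{proof}

Part (c) says that, at each frequency and after scaling, $w_q$ equals $e^{\sqrt s\,y}$ for some admissible coupling point $y$. This allows us to count zeros.

\begin{lem}\label{lem:count}
Let $\chi$ have the properties in Lemma~\ref{lem:chi}. Let $q\in[0,1]$, $c>0$ and $m\in\R$ satisfy
\begin{equation}\label{eq:fit}
|m|+L(q)/\sqrt c\le\ell .
\end{equation}
With $s=cz(p)^2$ and $W(p)=e^{m\sqrt s}w_q(p)$, define
\[
f(p)=n_+(s)W(p)^2+d(s)W(p)+n_-(s).
\]
Then $f$ has at most one zero in $\Cp$, counted with multiplicity. Moreover $f$ is real on $(0,\infty)$ and negative for large real $p$.
\end{lem}
\begin{proof}
Let $F=f/W$. By Lemma~\ref{lem:w}(b) and \eqref{eq:fit}, $|W|^{\pm1}\le Me^{\ell\re\sqrt s}$ near $p=0$ and $p=\infty$. Lemma~\ref{lem:chi}(b) then gives $F\to1$ at both points. Together with Lemma~\ref{lem:w}(a), this proves the last assertion.

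On the imaginary axis and near $\pm\ii$, we have $F=\chi(s,m+\eta/\sqrt c)$. On the axis, $m+\eta/\sqrt c\in J$. So $F$ is continuous and nonzero along the whole boundary of $\Cp$, including $0$ and $\infty$.

The function $\chi$ has no zeros on the convex set $\Cb\times J$, and it tends to $1$ there uniformly as $|s|\to\infty$. It therefore has a continuous logarithm on this set that tends to $0$ as $|s|\to\infty$. This provides a continuous logarithm of $F$ along the closed boundary curve, so $F$ has winding number zero. By the argument principle, $f$ has as many zeros in $\Cp$ as $W$, and $W$ has at most one.
\end{proof}

\begin{lem}\label{lem:hit}
For every $r\in(0,1]$ there are $q\in[0,1)$ and $\theta\in(0,\pi/2)$ such that
\[
w_q(e^{\pm\ii\theta})=\mp\ii r,\qquad L(q)\sqrt{\cos\theta}\le\kappa .
\]
\end{lem}
\begin{proof}
For $q<1$, let $\theta_q$ be the median of the measure $\rho_q\sqrt{\cos\theta}\,d\theta$ on $[0,\pi/2]$, which has total mass $\pi$. By \eqref{eq:circle}, $w_q(e^{\pm\ii\theta_q})=\mp\ii r(q)$, where
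\begin{equation}\label{eq:r}
\log r(q)=-\int_{\theta_q}^{\pi/2}\frac{\nu(1+q^2)\sin\theta}{\Delta(\theta)\sqrt{\cos\theta}}\,d\theta .
\end{equation}

Since $\rho_q$ is nonincreasing, $\theta_q\le\theta_*$. Hence $x_q:=\sqrt{\cos\theta_q}\ge x_*$. Since $\rho_q\ge L/2$, \eqref{eq:Ecos} gives $LE(x_q)\le\pi$. The function $x/E(x)$ is decreasing, so
\[
Lx_q\le\frac{\pi x_q}{E(x_q)}\le\frac{\pi x_*}{E(x_*)}=\kappa .
\]

The function $r(q)$ is continuous on $[0,1)$, and $r(0)=1$. It remains to show that $r(q)\to0$ as $q\to1$. For fixed $\theta>0$, the mass of $[\theta,\pi/2]$ tends to $L_0E(\sqrt{\cos\theta})/4<\pi/2$. Hence $\theta_q\to0$. The integrand in \eqref{eq:r} tends to $1/(\sin\theta\sqrt{\cos\theta})$, which is not integrable at $0$. Fatou's lemma gives $r(q)\to0$.
\end{proof}

\subsection{Loop-shaping function $\Phi$}
The member $q=0$ of the same family produces the stabilizing controller.

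\begin{lem}\label{lem:Phi}
Let $\ell\sqrt a<\kappa$. There is a function $\Phi$, analytic in $\Cp$, continuous on $\Cb$ and real on $[0,\infty)$, such that:
\begin{enumerate}
\item[(a)] $\Phi(s)+\cosh(\sqrt s\,y)\ne0$ for all $s\in\Cb$ and $y\in\R$;
\item[(b)] the only zero of $\Phi$ in $\Cb$ is a simple zero at $a$;
\item[(c)] for some $\ell_1>\ell$, one has $|\Phi(s)|\ge M^{-1}e^{\ell_1\re\sqrt s}$ for large $|s|$ in $\Cb$.
\end{enumerate}
\end{lem}
\begin{proof}
Take $q=0$ and define
\[
\phi(p)=\int_1^p\Omega=\frac{L_0}2\int_1^pz\,\frac{dp}p .
\]
Then $\phi(1/p)=-\phi(p)$, and $\phi=L_0z+O(1)$ as $p\to\infty$. On the unit semicircle,
\[
\phi(e^{\ii\theta})=\frac{\ii L_0}2\int_0^\theta\sqrt{\cos\vartheta}\,d\vartheta
\]
moves monotonically from $-\ii\pi$ to $\ii\pi$. On the half-axes $\pm\ii(0,\infty)$ we have $\phi=\pm\ii\pi+z\eta$, with $\eta$ as in Lemma~\ref{lem:w}. There $\eta>0$ for $|p|>1$, because $R>0$ on that part of the axis.

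We need two inequalities. On $\{p\in\mathbb H:|p|>1\}$, the harmonic function $\re\phi$ vanishes on the semicircle, is positive on the axis, and tends to $+\infty$ at infinity. By the maximum principle,
\begin{equation}\label{eq:rephi}
\re\phi(p)>0\qquad\text{for }p\in\mathbb H,\ |p|>1 .
\end{equation}
Next consider the harmonic function
\[
\im\frac{\phi-\ii\pi}z=\im\frac\phi z-\pi\re\frac1z .
\]
It equals $0$ on the upper half-axis and $-2\pi\re(1/z)\le0$ on the lower one. It is bounded near $0$, $\ii$ and $\infty$. Near $-\ii$ it equals $\im\eta-2\pi\re(1/z)$, which is bounded above. The maximum principle for functions bounded above, which allows finitely many exceptional boundary points, shows that it is nonpositive. Replacing $p$ by $1/p$ changes the sign of $\phi$ and preserves $z$. Therefore
\begin{equation}\label{eq:strip}
|\im(\phi/z)|\le\pi\re(1/z)\qquad\text{on }\mathbb H\setminus\{\pm\ii\}.
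\end{equation}

For $\tau\in(1/2,1)$, define $\theta\in(0,\pi/2)$ by $\tau\phi(e^{\ii\theta})=\ii\pi/2$, and put $c=a/\cos\theta$. As $\tau\to1$, we have $\theta\to\theta_*$ and $\ell_1:=\tau L_0/\sqrt c\to\kappa/\sqrt a$. Fix $\tau$ so that $\ell_1>\ell$, and set
\[
\Phi(s)=\cosh\big(\tau\phi(p)\big),\qquad s=cz(p)^2 .
\]
The right side is invariant under $p\mapsto1/p$. So $\Phi$ is well defined and continuous on $\Cb$, and analytic in $\Cp$, the point $s=c$ being removable. It is real on $[0,\infty)$, and (c) follows from the growth of $\phi$.

A zero of $\Phi$ requires $\re\phi=0$, hence $|p|=1$ by \eqref{eq:rephi}. There $|\tau\phi|<\pi$, so $\tau\phi=\pm\ii\pi/2$ and $s=a$. The zero is simple because $\phi'(e^{\ii\theta})\ne0$. This proves (b).

If (a) failed at some $s\ne0$, then $\tau\phi=\pm\sqrt c\,zy+\ii\pi(2k+1)$ for an integer $k$. This would give $\tau|\im(\phi/z)|\ge\pi\re(1/z)>0$, contradicting \eqref{eq:strip}. At $s=0$ we have $\Phi(0)+1=\cos(\tau\pi)+1>0$.
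\end{proof}

\subsection{Main result: exact threshold}
\begin{thm}\label{thm:lti}
Let $\sigma_1=\sigma_2=1$, let $(A,B)$ be stabilizable, and let $a>0$ be a real eigenvalue of $A$. Let $J\subset[-1,1]$ be a closed interval of half-length $\ell>0$, and let $\kappa$ be given by \eqref{eq:kappa}.
\begin{enumerate}
\item[(i)] If $\ell\sqrt{a/\varepsilon}\ge\kappa$, no LTI controller stabilizes every $y_0\in J$.
\item[(ii)] Suppose that $a$ is algebraically simple and is the only eigenvalue of $A$ in $\Cb$. If $\ell\sqrt{a/\varepsilon}<\kappa$, there is a stable, strictly proper, finite-dimensional LTI controller, with input $\psi^TZ$ and state $\Xi$, such that \eqref{eq:est} holds for all $y_0\in J$ with common constants $\Pi,\mu>0$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (i)]
Suppose that such a controller exists. By shrinking $J$ we may assume that $\ell\sqrt a=\kappa$. Translate so that $J=[-\ell,\ell]$, and take $\chi$ from Lemma~\ref{lem:chi}. On $(0,\infty)\times J$ it is real and nonzero and tends to $1$ at infinity, so it is positive there.

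Replacing $\chi(s,y)$ by $\chi(s,-y)$ if necessary, we may assume that $n_+(a)\ge n_-(a)$. Since $d(a)=0$, the inequalities $\chi(a,0)>0$ and $\chi(a,-\ell)>0$ give
\[
n_+(a)>0,\qquad\beta:=n_-(a)/n_+(a)\in(-e^{-2\kappa},1].
\]
In the notation of Lemma~\ref{lem:count},
\begin{equation}\label{eq:fa}
f(p)=n_+(a)\big(W(p)^2+\beta\big)\qquad\text{whenever }cz(p)^2=a .
\end{equation}
In each of three cases we choose $(q,c,m)$ satisfying \eqref{eq:fit} so that $f$ has two zeros, counted with multiplicity. This contradicts Lemma~\ref{lem:count}.

\emph{Case $\beta>0$.} Take $q$ and $\theta$ from Lemma~\ref{lem:hit} with $r=\sqrt\beta$. Put $c=a/\cos\theta$ and $m=0$. Then $L/\sqrt c\le\kappa/\sqrt a=\ell$. By \eqref{eq:fa}, $f$ vanishes at both points $e^{\pm\ii\theta}$.

\emph{Case $\beta=0$.} Take $q=1$, $c=a$ and $m=0$. Then \eqref{eq:fit} holds because $L_0/2<\kappa$. Near $p=1$ we have $W=O(p-1)$ and $s-a=O((p-1)^2)$. Since $d(a)=n_-(a)=0$, the function $f$ vanishes at least to second order at $1$.

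\emph{Case $\beta=-r^2$ with $0<r<e^{-\kappa}$.} Take $q=1$, so that $L=L_0/2$ and $\nu=2$. For $x\in[1,5/4]$, let $p_x\in(0,1]$ satisfy $z(p_x)=x$, and put
\[
c=a/x^2,\qquad m=(\kappa-Lx)/\sqrt a .
\]
We have $m\ge0$ because $x_*>5/8$, so \eqref{eq:fit} holds with equality. The number
\[
W(p_x)=e^{\kappa-Lx}w_1(p_x)
\]
is continuous in $x$ and vanishes at $x=1$. To bound it at $x=5/4$, note that \eqref{eq:R} gives, for $0<p<1$,
\[
R+L\le\frac{8p^2}{(p^2-1)^2}=\frac2{z^4-1}\le\frac1{z^2-1} .
\]
By Lemma~\ref{lem:w}(b), $\log w_1+Lz\to0$ as $p\to0$. Hence, at $x=5/4$,
\[
\log w_1(p_x)+Lx\ge-\int_{5/4}^\infty\frac{dz}{z^2-1}=-\log3 .
\]
At this value of $x$ we obtain $W(p_x)\ge\frac13e^{\kappa-5L_0/4}>e^{-\kappa}$, because
\[
2\kappa-\tfrac54L_0=L_0\big(2x_*-\tfrac54\big)>4\big(2^{2/3}-\tfrac54\big)>\log3 .
\]
We can therefore fix $x\in(1,5/4)$ with $W(p_x)=r$. Then $f(p_x)=0$.

The ratio $|w_1(1/p)/w_1(p)|$ tends to $1$ as $p\to1$. For $0<p<1$, the derivative of its logarithm with respect to $z$ is
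\[
R(1/p)-R(p)=2L\,\frac{1+p^2}{1-p^2}>0 .
\]
Hence $|W(1/p_x)|>r$, and \eqref{eq:fa} gives $f(1/p_x)>0$. Since $f$ is negative for large real $p$, it has a second zero in $(1/p_x,\infty)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Use the original space variable, and let $\bar y$ be the midpoint of $J$. The unstable mode $Z_a=\psi^TZ$ obeys $\dot Z_a=aZ_a+u(y_0,t)$. We seek controls $\hat\U_i=-K_i\hat Z_a$ for which
\begin{equation}\label{eq:D}
D(s,y):=s-a+K_1(s)G_1(s,y)+K_2(s)G_2(s,y)\quad\text{satisfies}\quad|D(s,y)|\ge M^{-1}(1+|s|)
\end{equation}
on $\Cb\times J$.

\emph{Step 1: an ideal loop.} Take $\Phi$ from Lemma~\ref{lem:Phi} and put $K_0(s)=(s-a)/\Phi(s)$. This function is analytic in $\Cp$, and continuous and nonzero on $\Cb$. Let
\[
\Gamma(s,y)=K_0(s)\cosh\big(\sqrt s\,(y-\bar y)\big).
\]
By Lemma~\ref{lem:Phi}(c), $\Gamma\to0$ as $|s|\to\infty$, uniformly for $y\in J$. By Lemma~\ref{lem:Phi}(a), the function
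\[
s-a+\Gamma(s,y)=K_0(s)\big[\Phi(s)+\cosh(\sqrt s\,(y-\bar y))\big]
\]
has no zeros on $\Cb\times J$. It therefore satisfies the lower bound in \eqref{eq:D}. That bound persists, with another $M$, under uniformly small perturbations.

\emph{Step 2: a rational realization.} For $\alpha>0$, define
\[
K_1^\alpha(s)=e^{-\alpha s^{3/4}}\Gamma(s,-1),\qquad K_2^\alpha(s)=e^{-\alpha s^{3/4}}\Gamma(s,1).
\]
Then $K_1^\alpha G_1+K_2^\alpha G_2=e^{-\alpha s^{3/4}}\Gamma$, because both sides solve $\partial_y^2v=sv$ with the same values at $y=\pm1$. As $\alpha\to0$, this converges to $\Gamma$ uniformly on $\Cb\times J$. Fix $\alpha$ so small that \eqref{eq:D} holds for $K_i^\alpha$.

Since $\re s^{3/4}\ge\cos(3\pi/8)|s|^{3/4}$ on $\Cb$, each $K_i^\alpha$ tends to zero at infinity. In the variable $(1-s)/(1+s)$ it thus belongs to the disc algebra, has real Taylor coefficients, and vanishes at $-1$. Hence it is a uniform limit on $\Cb$ of real polynomials in $1/(1+s)$ without constant term. Since $|G_i|\le1$ on $\Cb\times J$, \eqref{eq:D} holds for sufficiently close approximations $K_1,K_2$ of this kind. Realize $-K_1,-K_2$ with a state $\Xi$ and a state matrix whose only eigenvalue is $-1$.

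The products $K_iG_i$ are bounded on $\{\re s\ge-1/2\}\times J$. By Cauchy's estimate, their $s$-derivatives are bounded on $\{\re s\ge-1/4\}\times J$. So \eqref{eq:D} extends to $\re s\ge-\mu$ for some $\mu\in(0,1/4)$. Decrease $\mu$ so that all eigenvalues of $A$ other than $a$ have real part less than $-\mu$.

\emph{Step 3: the decay estimate.} Take $t_0=0$ and initial data of norm at most $1$. As in the proof of Theorem~\ref{thm:main}, the solution exists, is unique, and grows at most exponentially. Let $v(t)$ be the part of $u(y_0,t)$ that is generated by $u(\cdot,0)$ and $\Xi(0)$ when the controller input is zero. By \eqref{eq:free} and \eqref{eq:G}, $\norm{e^{\mu t}v}_{L^2(0,\infty)}\le M$. For large $\re s$,
\[
\hat Z_a(s)=\frac{Z_a(0)+\hat v(s)}{D(s,y_0)} .
\]
By \eqref{eq:D}, the right side has norm at most $M$ in the Hardy space $H^2$ of the half-plane $\re s>-\mu$. The Paley--Wiener theorem gives $\norm{e^{\mu t}Z_a}_{L^2(0,\infty)}\le M$.

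The controller equation now bounds $e^{\mu t}\Xi$ and $e^{\mu t}\U$ in both $L^2(0,\infty)$ and $L^\infty(0,\infty)$. Since $G_i(-\mu,y)\le M$, the representation of $u$ bounds $e^{\mu t}\norm{u(\cdot,t)}_{L^2}$ in $L^\infty(0,\infty)$, and $e^{\mu t}u(y_0,t)$ in $L^2(0,\infty)$. The ODE then bounds $e^{\mu t}Z_a$ in $H^1(0,\infty)$, and hence in $L^\infty(0,\infty)$. Variation of constants gives the same weighted bound for the stable modes of $Z$. All bounds are uniform in $y_0\in J$, which proves \eqref{eq:est}.
\end{proof}

For the scalar ODE $\dot Z=aZ+u(y_0,t)$ with $a>0$, one LTI controller can thus serve all $y_0\in[-1,1]$ exactly when $a/\varepsilon<\kappa^2$. If $a/\varepsilon>\kappa^2$, the obstruction already occurs on a compact interval of interior points. The controllers of Theorem~\ref{thm:main} exist for every value of $a/\varepsilon$.

\section{Conclusion}
\label{sec:conclusion}
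A stabilizable and detectable ODE can be stabilized through a bilaterally actuated heat equation from its own output, without knowledge of the coupling point. Stability survives the loss of either actuator, as long as the other retains the prescribed authority. This gives a bilateral implementation of the failure-tolerant kind proposed by \citet{chen}, and it needs no sensor on the PDE. Time-invariant linear feedback, in contrast, can cover only intervals of coupling points shorter than $2\kappa\sqrt{\varepsilon/a}$ when $a>0$ is an eigenvalue of the ODE.

The periodic design uses the exact values of $\varepsilon$, $A$, $B$ and $C$, and a common clock. Its pulses are large when the period is short. We have not estimated the constant $\Pi$, and the least possible overshoot is unknown. For time-invariant feedback, Theorem~\ref{thm:lti} is exact only for one simple real unstable mode. With several unstable modes, part (i) remains a necessary condition for each real one. The exact threshold in that case, and for a complex unstable pair, is open.

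\end{document}
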